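# Fixed-Step Coordinate Relaxation with Long Cycles: Stretched Exponential Complexity and Logarithmic Thresholds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

Consider a feasible problem with a strongly convex cost and linear constraints, solved by dual coordinate ascent with the standard fixed stepsize. No constraint qualification is assumed. We ask how long the cycles, within which every coordinate is relaxed at least once, may be. With three constraints and cycles of length $T$, we show that the worst-case number of iterations needed for a small accuracy $\varepsilon$ is $\exp\Theta(\ell+T^{1/4}\ell^{1/2})$, where $\ell=\log(1/\varepsilon)$. Here accuracy is relative to the initial gap plus the squared initial distance to a dual solution. With three constraints and nondecreasing cycle lengths $T_k$, the method always converges to the optimal solution if and only if $\sum_k 1/(kT_k^{1/4})=\infty$. For two blocks of $d\ge2$ constraints each, we obtain equally sharp results, in which the exponent of the cycle length is $d/(2d+4)$. For all other partitions into three or more blocks, or into two blocks that are not singletons, we obtain upper and lower bounds of the same form whose exponents do not match. As a consequence, Dykstra's algorithm can converge to the wrong point for four convex sets in $\Re^4$, each visited infinitely often.

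**1. Introduction.** Dual coordinate ascent solves a linearly constrained convex program by adjusting one multiplier, or one block of multipliers, at a time. Some multipliers may be costly to update, or may reside on slow processors. It is therefore natural to ask how unevenly the updates may be scheduled.

Tseng and Bertsekas [18], [19] showed that the order need not be essentially cyclic. Divide the iterations into cycles of lengths $T_1,T_2,\dots$, in each of which every coordinate is relaxed. For a strongly convex cost, their condition reads $\sum_k1/T_k=\infty$, so the cycles may grow linearly. Under this condition, a continuity assumption and a constraint qualification, they proved in [19] that a subsequence of the primal iterates of their line search method converges to the solution. Kiwiel [10] allowed arbitrary orders under regularity hypotheses related to those for Bregman functions. Pauwels [15] showed that the classical hypotheses of this kind confine the theory to essentially polyhedral domains.

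Other results suggest that, in finite dimensions, neither the qualification nor the order should matter much. Dykstra's projection algorithm is a dual block ascent method [7], and in cyclic order it needs only feasibility [4]. (Noncyclic orders are studied in [9].) Products of orthogonal projections onto finitely many subspaces converge in any order in finite dimensions [1], though not in Hilbert space [11]. The known complexity bounds for cyclic and essentially cyclic coordinate descent [2], [8] are polynomial in the cycle length. These bounds, however, involve the radius of the initial level set, which may be infinite. For random orders, the initial gap and the distance to a solution suffice [12].

We show that the cycle length matters a great deal, already with three constraints. We study the method with a fixed stepsize, which is coordinate gradient ascent on the dual. If the level set radius is replaced by the initial distance, the dependence on the cycle length $T$ is no longer polynomial: with three constraints and a fixed small accuracy, it is $\exp\Theta(T^{1/4})$. The slow examples are strictly convex quadratic programs in four variables. If the cycles grow and only feasibility is assumed, then with three constraints the lengths $T_k\sim(\log k)^4$ guarantee convergence, and no larger power of the logarithm does. For two blocks of size $d\ge 2$, the critical power is $2+4/d$.

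The dimension enters for a geometric reason. To avoid the optimal value for long, the dual iterates must travel far while staying close to one level surface. Each time their scale increases by a fixed factor, they cut a cap from the convex set of directions still available to them. Thin caps force a large change in the dual value, while only a limited number of thick caps can be cut. The count of caps comes from the approximation of convex bodies by polytopes [5], [6]. The use of a monotone functional of convex hulls is in the spirit of [13]. Our examples follow nearly flat edges of a level set, as do the bounded examples of Powell [16] and of Bolte and Pauwels [3] for exact coordinate minimization. Powell's function is nonconvex, and in [3] the values do converge to the minimum.

The problem is described in §2, and the algorithm and results in §3. Two geometric lemmas are proved in §4. The upper bounds are proved in §5 and the lower bounds in §6.

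**2. Problem description.** Consider the problem

$$\text{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad (Ax)_i\ge b_i\ \ (i\in\mathcal I),\qquad (Ax)_i=b_i\ \ (i\notin\mathcal I),$$

where $f:\Re^m\to(-\infty,\infty]$, $A$ is an $n\times m$ matrix, and $b\in\Re^n$. Our results hold for each choice of $\mathcal I\subseteq\{1,\dots,n\}$. Norms are Euclidean unless marked otherwise.

ASSUMPTION A. *The function $f$ is lower semicontinuous, $f-\frac12\|\cdot\|^2$ is convex, $\|A\|\le1$, and $f$ is finite at some feasible point.*

The two numerical constants can be arranged by scaling. Problem (P) has a unique solution $x^*$. Its dual is to maximize

$$q(p)=\min_x\{f(x)+\langle p,b-Ax\rangle\}\qquad\text{over}\qquad \Pi=\{p\mid p_i\ge0\ \ \forall\, i\in\mathcal I\}.$$

Let $x(p)$ attain the minimum. Since (P) is closed and has a unique solution, $\sup_\Pi q=f(x^*)$ [17, Theorem 30.4]. The supremum need not be attained. Strong convexity of the Lagrangian gives

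$$f(x^*)-q(p)\ge\tfrac12\|x(p)-x^*\|^2\qquad\forall\,p\in\Pi.\tag{2.1}$$

We work with $g=-q$. This function is convex, and its gradient $\nabla g(p)=Ax(p)-b$ is 1-Lipschitz. Hence [14, Theorem 2.1.5]

$$\tfrac12\|\nabla g(p)-\nabla g(p')\|^2\le g(p)-g(p')-\langle\nabla g(p'),p-p'\rangle\le\tfrac12\|p-p'\|^2.\tag{2.2}$$

Our main examples are *cone problems*. In these, $x=(z,\xi)\in\Re\times\Re^n$, $Ax=\xi$ and $b=0$. The cost equals $\frac12\|x\|^2$ on a closed convex cone $\mathcal K$ and $\infty$ elsewhere. Then $x^*=0$, and $p^*=0$ is a dual solution. The vector $x(p)=(z,\xi)$ is the projection of $(0,p)$ onto $\mathcal K$, and

$$g(p)=\tfrac12\|x(p)\|^2,\qquad\nabla g(p)=\xi.\tag{2.3}$$

**3. Relaxation algorithm.** Fix a partition of $\{1,\dots,n\}$ into blocks $I_1,\dots,I_N$. Write $p_s$ and $\nabla_sg$ for the parts of $p$ and $\nabla g$ in block $I_s$, and $[\cdot]^+$ for the projection onto the corresponding factor of $\Pi$. We start from $p^0\in\Pi$.

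RELAXATION ITERATION. Choose a block $s$, set $p_s^{r+1}=[p_s^r-\nabla_sg(p^r)]^+$, and leave the other blocks unchanged.

The primal iterates are $x^r=x(p^r)$. We make one assumption on the partition and one on the order.

ASSUMPTION B. *Either $N\ge3$, or $N=2$ and neither block is a singleton.*

ASSUMPTION C. *Integers $N\le T_1\le T_2\le\cdots$ are given, with $\tau_1=0$ and $\tau_{k+1}=\tau_k+T_k$. Every block is chosen during each cycle $\{\tau_k,\dots,\tau_{k+1}-1\}$.*

The partition determines two exponents. Let $d=n-\min_s|I_s|$. Let $\kappa=1-2^{2-N}$ if all blocks are singletons, and $\kappa=1-2^{1-N}$ otherwise. Let $d'=2$ if $n=N=3$. In all other cases, let $d'$ be the largest integer such that the blocks can be divided into two groups with at least $d'$ indices in each. Assumption B gives $d,d'\ge2$. Put

$$\mu=\frac{\kappa d}{d+2},\qquad\mu'=\frac{d'}{2(d'+2)}.$$

The exponents coincide in two cases:

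| Partition | $d=d'$ | $\mu=\mu'$ |
|---|---|---|
| Three single constraints | $2$ | $1/4$ |
| Two blocks of equal size $d\ge 2$ | $d$ | $d/(2d+4)$ |

Suppose first that $T_k=T$ for all $k$. Let $M(T,\varepsilon)$ be the least $r$ such that

$$f(x^*)-q(p^r)\le\varepsilon\left(\|p^0-p^*\|^2+f(x^*)-q(p^0)\right)\tag{3.1}$$

for every problem satisfying Assumption A that has a dual solution $p^*$, every $p^0\in\Pi$, and every order satisfying Assumption C. Our main results are the following.

PROPOSITION 1. *Under Assumption B, there are positive constants $c,C,\varepsilon_0$, depending only on the partition, such that the following hold for $T\ge N$, $0<\varepsilon\le\varepsilon_0$ and $\ell=\log(1/\varepsilon)$:*

(a) $\log M(T,\varepsilon)\le C\left(\ell+T^{\mu}\ell^{d/(d+2)}\right)$.

(b) $\log M(T,\varepsilon)\ge c\left(\ell+T^{\mu'}\ell^{d'/(d'+2)}\right)$, *even if only quadratic costs with polyhedral domains are admitted.*

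PROPOSITION 2. *Under Assumption B, the following hold for every nondecreasing sequence of integers $T_k\ge N$:*

(a) *If $\sum_k1/(kT_k^{\mu})=\infty$, then Assumptions A and C imply $q(p^r)\to f(x^*)$ and $x^r\to x^*$.*

(b) *If $\sum_k1/(kT_k^{\mu'})<\infty$, then there are a cone problem, a starting point and an order satisfying Assumption C for which $\{x^r\}$ converges to a feasible point other than $x^*$.*

For the partitions in the table, Proposition 1 determines $\log M$ up to constant factors, and Proposition 2 gives a necessary and sufficient condition. For the other partitions we do not determine the exact exponent.

The analysis of the dual values in parts (a) uses only that $g$ is convex with a 1-Lipschitz gradient. Thus the same bounds and thresholds govern the function values in coordinate gradient descent on such functions.

COROLLARY. *Let $T_k\ge3$ be nondecreasing integers with $\sum_k1/(kT_k^{1/4})<\infty$. There are a closed convex cone and three hyperplanes through the origin in $\Re^4$, a point $\bar x$, and an order visiting all four sets in each of consecutive cycles of lengths $2T_k$, such that Dykstra's algorithm converges to a point of the intersection other than the projection of $\bar x$.*

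**4. Technical preliminaries.** The following two lemmas limit the number of caps that can be cut successively from a convex set. In this section, $d\ge2$ is any integer and constants depend only on $d$.

LEMMA 1. *Let $w_1,\dots,w_J\in[-1,1]^{d-1}$, and let $\delta_j$ be the distance from $w_j$ to the convex hull of $w_{j+1},\dots,w_J$. Then $\sum_{j<J}\delta_j^{d/2}\le C$.*

PROOF. Let $Q_j$ be the convex hull of $w_j,\dots,w_J$. If $\delta_j>0$, choose a unit vector $v$ with $\langle v,w_j-w\rangle\ge\delta_j$ for all $w\in Q_{j+1}$. Consider the cylinder of points

$$x=w_j+tv+y,\qquad1\le t\le2,\quad y\perp v,\quad\|y\|^2\le\delta_j.$$

Its volume is $c\,\delta_j^{(d-2)/2}$. Its points satisfy

$$\operatorname{dist}(x,Q_j)\le\sqrt{t^2+\delta_j}\le t+\delta_j/2,\qquad\operatorname{dist}(x,Q_{j+1})\ge t+\delta_j.$$

All these cylinders lie in a ball $B$ that depends only on $d$. The numbers $\Phi_j=\int_B\operatorname{dist}(x,Q_j)\,dx$ are bounded by a constant, and their integrands are nondecreasing in $j$. Therefore $\Phi_{j+1}-\Phi_j\ge\frac c2\delta_j^{d/2}$, and we sum over $j$. Q.E.D.

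LEMMA 2. *Let $y_1,\dots,y_J,v_1,\dots,v_J\in\Re^d$ satisfy*

$$\|y_j\|\le5,\qquad\langle v_j,y_j\rangle\ge0.9,\qquad\langle v_j,y_i\rangle\le0.35\quad\forall\,i>j.$$

*Then $\sum_j\|v_j\|^{-d/2}\le C$.*

PROOF. Put $w_j=y_j/\|y_j\|_\infty$. Classify the indices according to a facet of $[-1,1]^d$ containing $w_j$, and according to the number $t\in\{4,2,1,\frac12,\dots\}$ with $t<\|y_j\|_\infty\le2t$. For $i>j$ in the same class,

$$\langle v_j,w_j-w_i\rangle\ge\frac{0.45}{t}-\frac{0.35}{t}=\frac1{10t}.$$

So $w_j$ is at distance at least $1/(10t\|v_j\|)$ from the convex hull of the later points of its class. The last index of the class satisfies $0.9\le2t\sqrt d\,\|v_j\|$. By Lemma 1, the class contributes at most $Ct^{d/2}$ to the sum. Now add over the $2d$ facets and over $t$. Q.E.D.

**5. Convergence analysis.** From now on, $c$ and $C$ denote positive constants that depend only on the partition and may change from line to line. Let $\sigma_r=\|p^{r+1}-p^r\|$. The projection inequality and (2.2) give

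$$g(p^r)-g(p^{r+1})\ge\tfrac12\sigma_r^2.\tag{5.1}$$

If $t$ is the last iteration before $r$ at which block $s$ was relaxed, define

$$u_s^r=\nabla_sg(p^r)-\nabla_sg(p^t)+p_s^t-p_s^{t+1}.$$

Since $p_s^r=p_s^{t+1}$, the projection inequality yields

$$\langle u_s^r,y_s-p_s^r\rangle\le\langle\nabla_sg(p^r),y_s-p_s^r\rangle\qquad\forall\,y\in\Pi.\tag{5.2}$$

The Lipschitz property gives

$$\|u_s^r\|\le2\sigma_t+\|\nabla g(p^r)-\nabla g(p^{t+1})\|.\tag{5.3}$$

Once every block has been relaxed, (5.2) and convexity imply

$$g(y)\ge g(p^r)+\langle u^r,y-p^r\rangle\qquad\forall\,y\in\Pi.\tag{5.4}$$

We first bound the change of the gradient by the decrease of $g$.

LEMMA 3. *Let $\beta_1=0$ and $\beta_\nu=(1+\beta_{\nu-1})/2$, except that $\beta_2=0$ when all blocks are singletons. If iterations $a,\dots,r-1$ use at most $\nu\le N$ blocks, and $\Delta=g(p^a)-g(p^r)$, then*

$$\|\nabla g(p^a)-\nabla g(p^r)\|^2\le C(r-a)^{\beta_\nu}\Delta.$$

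PROOF. By (2.2) and (5.2),

$$\tfrac12\|\nabla g(p^a)-\nabla g(p^r)\|^2\le\Delta+\|p^r-p^a\|\sum_{s\text{ used}}\|u_s^r\|.\tag{5.5}$$

*One block.* The map $p_s\mapsto[p_s-\nabla_sg(p)]^+$ is nonexpansive by (2.2), so $\sigma_a\ge\dots\ge\sigma_{r-1}$. By (5.3) and (5.1), the last term of (5.5) is at most $2\sigma_{r-1}\sum_t\sigma_t\le2\sum_t\sigma_t^2\le4\Delta$.

*Two single coordinates.* Call them 1 and 2, and join the iterates by a polygonal path $p(t)$. A step in coordinate $i$ has sign opposite to $\nabla_ig$ and length at most $|\nabla_ig|$. So $\nabla_ig$ does not change sign during the step, and $g$ is nonincreasing along the path.

Call two times *linked* if their points can be labeled $p,p'$ so that $\langle\nabla g(p'),p-p'\rangle\ge0$. By (2.2), the gradients at linked times differ by at most $\sqrt{2\Delta}$. Let $Z_1,\dots,Z_4$ be the closed sets of times at which $(\nabla_1g,\nabla_2g)$ lies on each of the four closed half-axes. There are two kinds of links.

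- Any two times in the same $Z_i$ are linked. For example, if $\nabla_1g=0$ and $\nabla_2g\ge0$ at both, label the points so that $p_2\ge p_2'$.
- The endpoints of an open interval that avoids every $Z_i$ are linked. Both partial derivatives keep their signs on the interval, and both coordinates move against those signs. So the later point can serve as $p'$.

From the initial time, go to the first time lying in some $Z_i$, and jump to the last time in that $Z_i$. Repeat with the remaining sets, and finish at the final time. This uses at most nine links, so the squared change of the gradient is at most $162\Delta$.

*Induction.* After the last relaxation of a block $s$, at most $\nu-1$ blocks are used. Thus (5.3) gives $\|u_s^r\|^2\le C(r-a)^{\beta_{\nu-1}}\Delta$. Also $\|p^r-p^a\|^2\le2(r-a)\Delta$ by (5.1). Substitute both bounds into (5.5). Q.E.D.

Notice that $\beta_{N-1}=2\kappa-1$. Let $\Delta_k$ be the decrease of $g$ during cycle $k$. At most $N-1$ blocks are used after the last relaxation of any given block. Hence (5.3) and Lemma 3 give

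$$\|u^{r+1}\|^2\le CT_k^{2\kappa-1}(\Delta_{k-1}+\Delta_k)\qquad\text{for $r$ in cycle $k\ge2$}.\tag{5.6}$$

Next we estimate how far the iterates can travel. Fix $\bar p\in\Pi$ with $g(\bar p)<g(p^0)$, and put

$$h=g-g(\bar p),\qquad E=\big(\|p^0-\bar p\|^2+h(p^0)\big)^{1/2},\qquad S_k=E+\sum_{r<\tau_k}\sigma_r.$$

Then $\|p^r-\bar p\|\le S_k$ for $r\le\tau_k$. Suppose that $\ell\ge1$ and $\bar k$ satisfy

$$h(p^{\tau_{\bar k}})\ge e^{-\ell}E^2.\tag{5.7}$$

For $j\ge1$, let $k_j$ be the first $k$ with $S_k\ge4^jE$, or $\infty$ if there is none. *Stage $j$* consists of cycles $k_j,\dots,k_{j+1}-1$. We call it *regular* if $k_{j+1}\le\bar k$ and $T_{k_{j+1}}\le2^j$.

LEMMA 4. *If (5.7) holds, then:*

(a) $k\le CT_ke^{2\ell}(S_k/E)^2$ *for all $k\le\bar k$.*

(b) *After at most $C\ell$ regular stages are discarded, the remaining regular stages satisfy $\sum_jT_{k_{j+1}}^{-\mu}\le C\ell^{d/(d+2)}$.*

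PROOF. (a) For $2\le i<k$, (5.4) and (5.6) give

$$e^{-2\ell}E^4\le h(p^{\tau_{i+1}})^2\le\|u^{\tau_{i+1}}\|^2S_k^2\le CT_k(\Delta_{i-1}+\Delta_i)S_k^2.$$

Sum over $i$ and use $\sum_{i<k}\Delta_i\le E^2$.

(b) Fix a regular stage $j$, and write $R_j=4^jE$ and $T=T_{k_{j+1}}$. Each cycle up to the end of the stage has path length at most $E\sqrt{2T}\le R_j/2$. So the stage stays within $5R_j$ of $\bar p$, and its path length after its first cycle is at least $2R_j$.

Let $h_j$ be the value of $h$ at the end of the stage, and let $\omega_jh_j$ be the decrease of $h$ during the stage. Cycle $k$ has path length at most $\sqrt{2T\Delta_k}$. Summing over the stage without its first cycle, and using (5.1) and (5.6), we obtain

$$\sum_r\sigma_r\left(\sigma_r+T^{-\kappa}\|u^{r+1}\|\right)\le C\omega_jh_j.$$

Consequently, one of these iterations satisfies

$$\sigma_r+T^{-\kappa}\|u^{r+1}\|\le C\omega_jh_j/R_j.\tag{5.8}$$

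Let $s_j$ be the block relaxed at that iteration, and set

$$y_j=\frac{p^{r+1}-\bar p}{R_j},\qquad v_j=\frac{R_j\,u^{r+1}}{\langle u^{r+1},p^{r+1}-\bar p\rangle}.$$

The last denominator is at least $h_j$ by (5.4). Every later iterate $p$ has $g(p)\le g(p^{r+1})$, so $\langle u^{r+1},p-p^{r+1}\rangle\le0$. Therefore

$$\|y_j\|\le5,\qquad\langle v_j,y_j\rangle=1,\qquad\langle v_j,y_i\rangle\le R_j/R_i\le\tfrac14\quad\text{for regular }i>j.$$

Moreover, $\|u_{s_j}^{r+1}\|\le2\sigma_r$ by (5.3). So (5.8) gives

$$\|v_j\|\le CT_{k_{j+1}}^{\kappa}\omega_j,\qquad\|(v_j)_{s_j}\|\le C\omega_j.$$

The stages are disjoint, so $\sum_j\log(1+\omega_j)\le\ell$. Discard the stages for which $\omega_j$ exceeds a suitable small constant. There are at most $C\ell$ of them. For the others, $\sum_j\omega_j\le C\ell$ and $\|(v_j)_{s_j}\|\le1/50$.

Now fix $s$, and consider the remaining stages with $s_j=s$. Deleting block $s$ from their vectors $v_j$ and $y_j$ changes the inner products above by at most $0.1$, and leaves at most $d$ coordinates. We may thus apply Lemma 2. Adding over $s$ gives

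$$\sum_j\big(T_{k_{j+1}}^{\kappa}\omega_j\big)^{-d/2}\le C.$$

Finally, by the Hölder inequality,

$$\sum_jT_{k_{j+1}}^{-\mu}\le\Big(\sum_j\omega_j\Big)^{d/(d+2)}\Big(\sum_j\big(T_{k_{j+1}}^{\kappa}\omega_j\big)^{-d/2}\Big)^{2/(d+2)}\le C\ell^{d/(d+2)}.\qquad\text{Q.E.D.}$$

PROOF OF PROPOSITION 1(a). Suppose that (3.1) fails at an iteration $r$ in cycle $\bar k$. Then (5.7) holds with $\bar p=p^*$. Every stage with $j\ge\log_2T$ and $4^{j+1}E\le S_{\bar k}$ is regular. By Lemma 4(b),

$$\log(S_{\bar k}/E)\le C\left(\log T+\ell+T^\mu\ell^{d/(d+2)}\right).$$

Lemma 4(a) gives a bound of the same form for $\log(\bar kT)$. Since $r<\bar kT$ and $\log T\le CT^\mu$, the result follows. Q.E.D.

PROOF OF PROPOSITION 2(a). Suppose that $\lim g(p^r)>\inf_\Pi g$. Then some $\bar p$ and $\ell$ satisfy (5.7) for every $\bar k$. Letting $\bar k\to\infty$ in Lemma 4(b), we see that the sum of $T_{k_{j+1}}^{-\mu}$ over all regular stages is finite.

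Consider $j$ with $T_{64^j}\le2^j$. Lemma 4(a) gives $(S_{64^j}/E)^2\ge ce^{-2\ell}32^j$, which exceeds $16^{j+1}$ for large $j$. Then $k_{j+1}\le64^j$, stage $j$ is regular, and $T_{64^j}^{-\mu}\le T_{k_{j+1}}^{-\mu}$. For $j$ with $T_{64^j}>2^j$, we have $T_{64^j}^{-\mu}\le2^{-j\mu}$.

Thus $\sum_jT_{64^j}^{-\mu}<\infty$. By Cauchy condensation, $\sum_k1/(kT_k^\mu)<\infty$, a contradiction. Hence $q(p^r)\to f(x^*)$, and (2.1) gives $x^r\to x^*$. Q.E.D.

**6. Analysis of slow and nonconvergent runs.** In this section we write $d$ for $d'$. If $\xi_i=0$ throughout $\mathcal K$ and $p_i^0=0$, then coordinate $i$ never moves and can be ignored. We may therefore assume that either $n=N=3$, or the blocks form two groups with exactly $d$ indices in each. Relaxing a block whose indices are all ignored is an idle iteration.

Call a positive sequence $\{\alpha_j\}_{j\ge0}$ *slowly decreasing* if $\alpha_j/2\le\alpha_{j+1}\le\alpha_j$ for all $j$. We first construct a staircase going to infinity, each edge of which lies in a supporting hyperplane of the whole staircase.

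LEMMA 5. *There are constants $c_0>0$ and $K\ge1$ with the following property. Let $\{\alpha_j\}$ be slowly decreasing with $\sum_j\alpha_j^{d/2}\le c_0$, and let $\rho\ge32$ and $R_0>0$. Then there are numbers $R_j$ with $\rho\le R_{j+1}/R_j\le2\rho$, vectors $P_j,v_j\in\Re^n$ $(j\ge0)$, and unions of blocks $G_j$ $(j\ge1)$ such that, with $D_j=P_j-P_{j-1}$:*

(a) *All coordinates of $P_j$ are at least $R_j/2$. The vector $D_j$ is nonnegative and vanishes outside $G_j$. Moreover, $R_j\le\|D_j\|\le K\rho^2R_j$ and $\|P_j\|\le K\|D_j\|$.*

(b) *The vector $v_j$ vanishes on $G_j$, and $\|v_j\|\le K/(\alpha_jR_j)$. Its coordinates in $G_{j+1}$ have absolute value at least $1/(K\alpha_jR_j)$.*

(c) *We have $\langle v_j,P_j\rangle=1$, $\langle v_j,P_i\rangle\le1$ for $i<j$, and $\langle v_j,P_i\rangle\le-R_i/R_j$ for $i>j$.*

PROOF. In each case we will find numbers $\phi_{jl}$ with

$$\phi_{jj}=\alpha_j,\qquad\phi_{jl}\le-\alpha_j\quad(l>j),\qquad\phi_{jl}\le4(\alpha_l+\dots+\alpha_j)\quad(l<j).\tag{6.1}$$

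We will also show that, for all $i$ and $j$,

$$\langle v_j,P_i\rangle\le\frac{R_l\,\phi_{jl}}{R_j\,\alpha_j}\quad\text{for some $l\ge i$, where $l\le j$ if $i\le j$},\tag{6.2}$$

with equality when $i=j$. These facts imply (c), because for $l<j$ the right side of (6.2) is at most $8(2/\rho)^{j-l}\le1$.

*Three single constraints.* Here $d=2$. Take $c_0=1/4$, and define

$$t_0=2\rho,\qquad t_{j+1}=(1-2\alpha_j)t_j,\qquad R_{j+1}=t_jR_j.$$

Then $\rho\le t_j\le2\rho$. Index the coordinates modulo 3. Let $P_j$ have the value $R_l$ in coordinate $l$, for $l=j,j+1,j+2$. Let $G_j$ be coordinate $j+2$, and define

$$\langle v_j,p\rangle=\frac{p_{j+1}/t_j-(1-\alpha_j)p_j}{\alpha_jR_j},\qquad\phi_{jl}=\frac{t_l}{t_j}-1+\alpha_j.$$

Parts (a) and (b) hold with $K=4$, and the recursion for $t_j$ gives (6.1). Coordinate $j$ of $P_i$ equals $R_l$, where $l\in\{i,i+1,i+2\}$ and $l\equiv j$. Coordinate $j+1$ equals $R_{l+1}$ or $R_{l-2}$, so it is at most $t_lR_l$. This proves (6.2).

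*Two groups.* Identify each group with $\Re^d$, and let $\mathbf 1=(1,\dots,1)$. Choose a unit vector $e\perp\mathbf 1$ with no zero coordinate. Let $Y$ be the ball of radius $\zeta$ about the origin in the $(d-2)$-dimensional space $\{\mathbf 1,e\}^\perp$, where $\zeta>0$ is a small constant.

We assign to each index $j$ a point $y_j\in Y$ and a height $H_j$, starting with $H_0=0$. The indices are treated in consecutive *layers*. Suppose that a layer starts at an index where $\alpha_j=\alpha$. Choose a maximal subset of $Y$ with mutual distances at least $\sqrt{2\alpha}$. By comparison of volumes, it has at least $(\zeta/\sqrt{2\alpha})^{d-2}$ points. Assign these points to consecutive indices, all at the same height. End the layer when the points are used up, or just before an index with $\alpha_j<\alpha/2$. Then lower the height by $2\alpha$.

A layer that uses all its points contributes at least $c\alpha$ to $\sum_j\alpha_j^{d/2}$. The starting values $\alpha$ of the other layers sum to at most $2\alpha_0$. So, if $c_0$ is small enough, $|H_j|\le\zeta$ and $\alpha_j\le\zeta$ for all $j$. Define

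$$w_j=\mathbf 1+(H_j-\|y_j\|^2)e+y_j,\qquad\hat v_j=e+2y_j+\frac{\alpha_j-H_j-\|y_j\|^2}{d}\,\mathbf 1.$$

Then

$$\phi_{jl}:=\langle\hat v_j,w_l\rangle=\alpha_j+H_l-H_j-\|y_l-y_j\|^2.$$

If $l>j$, then either $\|y_l-y_j\|^2\ge2\alpha_j$ or $H_l\le H_j-2\alpha_j$. Also $H_i-H_{i+1}\le4\alpha_i$ for all $i$. This proves (6.1).

For small $\zeta$, the coordinates of $w_j$ lie in $[\frac12,2]$, those of $\hat v_j$ are bounded away from zero, and $\|\hat v_j\|\le2$. Set $R_j=\rho^jR_0$, and index the groups modulo 2. Let $P_j$ equal $R_lw_l$ on group $l$, for $l=j,j+1$. Let $G_j$ be group $j+1$. Let $v_j$ equal $\hat v_j/(\alpha_jR_j)$ on group $j$ and zero on the other group. Then (6.2) holds with equality, and (a) and (b) hold with $K$ depending only on $d$. Q.E.D.

We now tilt each supporting hyperplane slightly, so that relaxation moves slowly along the corresponding edge. The compulsory relaxations in each cycle push the iterates off the staircase. Long cycles make this effect small.

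LEMMA 6. *There are constants $c_1,C_1>0$ with the following property. Let $\{\alpha_j\}$ and $\{\omega_j\}$ be slowly decreasing, with $\sum_j\alpha_j^{d/2}\le c_1$ and $\omega_0\le c_1$. Let $r_0$ be a positive integer and $1\le J\le\infty$. Suppose that, for $0\le j<J$,*

$$T_k\ge C_1(\alpha_j\omega_j)^{-2}\quad\text{whenever cycle $k$ contains an iteration }r\ge4^jr_0.\tag{6.3}$$

*Then there are a cone problem, a point $p^0\ge0$ with $\|p^0\|\le C_1r_0/(\alpha_0\omega_0)$, and an order satisfying Assumption C such that:*

(a) *If $J<\infty$, then the cone is polyhedral and $g(p^r)\ge\frac18\exp(-C_1\sum_{j<J}\omega_j)$ for all $r\le2^J$.*

(b) *If $J=\infty$ and $\sum_j\omega_j<\infty$, then $x^r\to(z,0)$ for some $z>0$.*

PROOF. *The cone.* Put $C_2=38K^5$, $\rho=8(C_2+3)$ and $c_1=\min\{c_0,1/(2\rho)\}$. Apply Lemma 5, and define the tolerances

$$\eta_j=\alpha_j\omega_jR_j/(2K).$$

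Choose $R_0$ so that $\eta_0=2(r_0+2N)$. Notice that $\eta_j\ge2(C_2+3)\eta_{j-1}$. Let $\theta_0=1$ and $\theta_{j+1}=(1-3K\omega_j)\theta_j$, and set

$$a_0=v_0,\qquad a_j=\theta_j\left(v_j-\omega_j\frac{D_j}{\|D_j\|^2}\right)\quad(j\ge1).$$

Then $\|a_j\|\le\theta_j\omega_j/\eta_j$, and $\omega_j/\eta_j=2K/(\alpha_jR_j)$ is nonincreasing. Let $\mathcal K$ be the closed convex cone generated by the vectors $(1,a_j)$ with $j\le J$. Take $p^0=P_0$. Since $\|P_0\|\le\|P_1\|\le CR_0$, the bound on $\|p^0\|$ holds for large $C_1$.

*The gradient near an edge.* Fix $j$ with $1\le j\le J$. We write $\alpha,\omega,\eta,\theta,R$ for the quantities with index $j-1$. Let $U$ be the set of points within $\eta_j$ of the edge $[P_{j-1},P_j]$. Since $\eta_j\le R/2$, all points of $U$ are nonnegative.

For $y$ on the edge, we have $\langle v_j,y\rangle=1$ and $\|y\|\le K\|D_j\|$. Since $y\ge0$ and each $D_i\ge0$, it follows that

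$$\langle a_j,y\rangle\ge\theta_j(1-K\omega_j),\qquad\langle a_i,y\rangle\le\theta_i\langle v_i,y\rangle\le\theta_i\quad\forall\,i.$$

Moving $y$ by $\eta_j$ changes $\langle a_i,y\rangle/\theta_i$ by at most $\omega_j$ if $i\ge j$, and by at most $2\rho\omega_jR/R_i\le R/R_i$ if $i<j$. Using Lemma 5(c), we obtain for $y\in U$

$$\langle a_j,y\rangle\ge\theta_j(1-2K\omega_j),\qquad\langle a_i,y\rangle\le\theta_i(1+\omega_j)\quad(i\ge j),\qquad\langle a_i,y\rangle\le0\quad(i\le j-2).$$

By the recursion for $\theta_j$, every $y\in U$ therefore satisfies

$$\langle a_i,y\rangle\le\langle a_j,y\rangle\qquad\forall\,i\ne j-1,\tag{6.4}$$

$$\theta(1-5K\omega)\le\langle a_j,y\rangle\le\max\{\langle a_{j-1},y\rangle,\langle a_j,y\rangle\}\le\theta(1+2\rho\omega).\tag{6.5}$$

Now let $p$ be within $\eta_j/2$ of the edge. Let

$$(z,\xi)=\lambda(1,a_{j-1})+\lambda'(1,a_j),\qquad\lambda,\lambda'\ge0,$$

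be the projection of $(0,p)$ onto the cone generated by these two vectors. For $i=j-1,j$, we have $\langle a_i,p-\xi\rangle\le z$, with equality if the corresponding coefficient is positive. Also $z^2\le\langle p,\xi\rangle$. Hence (6.5) gives

$$z\le\theta(1+2\rho\omega)\le2\theta,\qquad\|\xi\|\le2\theta^2\omega/\eta\le1.\tag{6.6}$$

In particular, $p-\xi\in U$. By (6.4), $\langle a_i,p-\xi\rangle\le z$ for every $i$. So $(z,\xi)$ is also the projection onto $\mathcal K$, that is, $x(p)=(z,\xi)$. By (6.5),

$$\lambda+\lambda'=z\ge\theta(1-5K\omega)\ge\theta/2.\tag{6.7}$$

Since $p-\xi\ge0$, relaxing a block $s$ simply subtracts $\xi_s$ from $p_s$.

*The order.* The first $N$ iterations of each cycle relax blocks $1,\dots,N$. We call these iterations *forced*, and the others *free*. Assumption C holds however the free iterations are chosen.

The run is divided into phases. Phase $j$ starts within $\eta_{j-1}$ of $P_{j-1}$. For each block $s$ in $G_j$, keep two counters $t_s$ and $\Lambda_s$, which are zero at the start of the phase. A free iteration relaxes a block in $G_j$ whose $t_s$ is smallest. It adds $\lambda'\theta_j\omega_j/\|D_j\|^2$ to $t_s$, and adds $\lambda$ to $\Lambda_s$. The phase ends when all $t_s\ge1$.

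Let $t=\min\{1,\min_st_s\}$. Each increment of a counter $t_s$ is at most $2/\|D_j\|^2$, so $t\le t_s\le t+2/\|D_j\|^2$ for all $s$. Since $v_j$ vanishes on $G_j$, the current point has the form

$$p=P_{j-1}+tD_j-\pi+e,\qquad\pi=\sum_s\Lambda_s(a_{j-1})_s,\tag{6.8}$$

where block vectors are extended by zeros. The error $e$ has three parts: the initial error, of norm at most $\eta$; the discrepancy among the $t_s$, of norm at most $2/\|D_j\|\le\eta$; and the forced steps of the phase.

We claim that, throughout the phase,

$$\Lambda:=\sum_s\Lambda_s\le\frac{C_2\eta^2}{\theta\omega},\qquad\text{and the forced steps have total length at most }\eta.\tag{6.9}$$

While (6.9) holds, $\|\pi\|\le C_2\eta$ and $\|e\|\le3\eta$. So $p$ is within $\eta_j/2$ of the edge, and (6.6)–(6.7) apply. We check that the next iteration preserves (6.9).

*A free iteration.* Only the case $\lambda>0$ needs attention. By (6.7) and (6.8),

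$$\theta(1-5K\omega)\le z=\langle a_{j-1},p-\xi\rangle\le\the(1+4\omega)-\langle a_{j-1},\pi\rangle,$$

where the coefficient of $(1+4\omega)$ is $\theta$, because $\|e-\xi\|\le4\eta$. By Lemma 5(b), $G_{j-1}$ and $G_j$ are disjoint, and each block in $G_j$ has $\|(a_{j-1})_s\|\ge\theta\omega/(2K^2\eta)$. Thus

$$\Lambda\,\frac{\theta^2\omega^2}{4K^4\eta^2}\le\langle a_{j-1},\pi\rangle\le9K\theta\omega.$$

So $\Lambda\le36K^5\eta^2/(\theta\omega)$ before the iteration. The iteration adds at most 2 to $\Lambda$, which preserves (6.9).

*A forced iteration.* Let $F$ be the number of free iterations so far in the phase. Summing (6.7) over them, and using $t_s\le2$, gives

$$\frac{F\theta}2\le\Lambda+\frac{2N\|D_j\|^2}{\theta_j\omega_j},\qquad\text{hence}\qquad F\le\frac{C_3R^2}{\theta^2\omega}.\tag{6.10}$$

The constant $C_3$ does not depend on $C_1$. Put $B=C_1(\alpha\omega)^{-2}$, where $C_1\ge2N$.

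At most $4^{j-1}r_0$ iterations have index below $4^{j-1}r_0$. The other iterations of the phase, including the current one, form at most two partial cycles and some complete cycles. By (6.3), each complete cycle has at least $B/2$ free iterations, so there are at most $2F/B$ complete cycles. By (6.6), the total forced length is at most

$$4^{j-1}r_0+2N+\frac{2NF}{B}\cdot\frac{2\theta^2\omega}{\eta}\le\frac\eta2+\frac{16NK^2C_3}{C_1}\,\eta.$$

This is at most $\eta$ if $C_1\ge32NK^2C_3$. The claim is proved.

*Conclusion.* The counts just given also show that the phase ends. It ends within $\eta_j/2$ of $P_j$, so the next phase can begin.

Suppose that $J<\infty$. Phase $J$ covers a distance of at least $R_J-\eta_J\ge2^J$, in steps of length at most 1. At its end, (2.3) and (6.7) give

$$g\ge\tfrac18\theta_{J-1}^2\ge\tfrac18\exp\Big(-12K\sum_{j<J}\omega_j\Big).$$

Since $g(p^r)$ is nonincreasing, (a) follows for $C_1\ge12K$.

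Suppose that $J=\infty$ and $\sum_j\omega_j<\infty$. Then $\theta_j\to\theta_\infty>0$, and (6.6)–(6.7) give $x^r\to(\theta_\infty,0)$. Q.E.D.

PROOF OF PROPOSITION 1(b). First take $f(x)=x^2/2$ on $\Re$, $A=(\sqrt{8\varepsilon},0,\dots,0)^{\mathrm T}$, $b=0$, $p^*=0$ and $p^0=(1,0,\dots,0)$. Then $g(p^r)\ge4\varepsilon(1-8\varepsilon)^{2r}\ge3\varepsilon$ for $r\le1/(64\varepsilon)$. Thus $\log M\ge c\ell$ for small $\varepsilon$.

Next fix a constant $a\le\min\{c_1/5,1/(6C_1)\}$, and let

$$J=\big\lfloor c_2(\sqrt T\,\ell)^{d/(d+2)}\big\rfloor,$$

where $c_2$ is a small constant. If $J<\ell$, the preceding bound suffices. Otherwise, put

$$\alpha_j=a\max\{2^{-j},J^{-2/d}\},\qquad\omega_j=a\max\{2^{-j},\ell/J\}\qquad(j\le J),$$

and halve both sequences at every later index. Both are slowly decreasing, and

$$\alpha_0=\omega_0=a,\qquad\sum_j\alpha_j^{d/2}\le5a,\qquad\sum_{j<J}\omega_j\le3a\ell.$$

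For $j<J$, we have $\alpha_j\omega_j\ge a^2\ell J^{-(d+2)/d}$. This is at least $\sqrt{C_1/T}$ if $c_2$ is small, so (6.3) holds with $r_0=1$.

Lemma 6(a) now gives a run with $\|p^0\|^2+g(p^0)\le C$ and $g(p^r)\ge\sqrt\varepsilon/8$ for all $r\le2^J$. For small $\varepsilon$, this violates (3.1). Hence $M(T,\varepsilon)>2^J$. Q.E.D.

PROOF OF PROPOSITION 2(b). By condensation, $\sum_jT_{2^j}^{-\mu'}<\infty$. Define $B_0=1$ and $B_j=\min\{2B_{j-1},T_{2^j}\}$. Then $B_{j-1}\le B_j\le2B_{j-1}$, and

$$B_j^{-\mu'}\le2^{-\mu'}B_{j-1}^{-\mu'}+T_{2^j}^{-\mu'}.$$

It follows that $\sum_jB_j^{-\mu'}<\infty$. For a large integer $j_0$, put

$$\alpha_j=(C_1/B_{j+j_0})^{1/(d+2)},\qquad\omega_j=\alpha_j^{d/2}=(C_1/B_{j+j_0})^{\mu'},\qquad r_0=4^{j_0}.$$

Both sequences are slowly decreasing, and $\sum_j\omega_j\le c_1$.

If cycle $k$ contains an iteration $r\ge4^{j+j_0}$, then $kT_k>4^{j+j_0}$. So either $k$ or $T_k$ is at least $2^{j+j_0}$. In both cases,

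$$T_k\ge B_{j+j_0}=C_1(\alpha_j\omega_j)^{-2}.$$

Thus Lemma 6(b) applies. The limit $(z,0)$ lies in $\mathcal K$, is feasible, and differs from $x^*=0$. Q.E.D.

PROOF OF THE COROLLARY. Take the run of Proposition 2(b) with three equality constraints, and let $s^r$ be the coordinate relaxed at iteration $r$. Let $H_i=\{(z,\xi)\mid\xi_i=0\}$ and $\bar x=(0,p^0)$. The projection of $\bar x$ onto $\mathcal K\cap H_1\cap H_2\cap H_3$ is the origin.

Dykstra's algorithm starts at $x=\bar x$ and keeps a correction $y_S$, initially zero, for each set $S$. A visit to $S$ replaces $x$ by the projection $x'$ of $x+y_S$ onto $S$, and replaces $y_S$ by $x+y_S-x'$. Thus $x+\sum_Sy_S=\bar x$ at all times.

Write $\bar x-\sum_iy_{H_i}=(0,p)$. A visit to $\mathcal K$ produces $x(p)=(z,\xi)$. A subsequent visit to $H_i$ subtracts $\xi_i$ from $p_i$, which is one relaxation iteration. The order $\mathcal K,H_{s^0},\mathcal K,H_{s^1},\dots$ therefore produces the points $x^r$, alternating with their projections onto the hyperplanes. Both subsequences converge to the same point $(z,0)\ne0$. Q.E.D.
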